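# Monotone Wrappers Need an Unbounded, but Only Iterated-Logarithmic, Amount of Extra Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wrapper is monotone if its expected error never increases with the sample size, whichever learner it wraps. The wrapper of Bousquet et al. achieves this by withholding a constant fraction of the sample, and Kam asked whether far less validation data would do. We measure the cost by the *lag*, the number of extra examples a wrapper needs to match the learner up to a fixed tolerance. We construct an exactly monotone wrapper whose lag at sample size $n$ is polynomial in the iterated logarithm $\log^*n$, and which competes with the best hypothesis the learner has produced. We also prove that no monotone wrapper working from the learner's successive hypotheses has bounded lag, although bounded lag is easy without monotonicity. The construction must combine hypotheses: for wrappers that only select one, the optimal lag is $\Theta(\log n)$.

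## I. Introduction

More training data can make a learner worse. Bousquet et al. [1] showed that in classification this can always be repaired by a black-box wrapper. The repair is expensive, because the wrapped learner is trained on only a fraction of the sample. Kam [2] calculated that about 85% of the data goes to validation, and observed that good hypotheses are skipped when the learning curve dips. He asked for a wrapper that admits a new hypothesis at every step while its validation data grows by a constant.

The underlying question is how many examples monotonicity costs. We say that a wrapper has lag $g$ if, given $n$ examples, it nearly matches the best point on the learner's curve up to $n-g$. The question then has three parts.

1) What lag is needed to select among the learner's hypotheses monotonically?
2) Can a wrapper do better by combining hypotheses?
3) Can the lag be independent of $n$?

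At a fixed tolerance, the answer to the first is $\Theta(\log n)$. This is what one expects from testing $n$ hypotheses without a false alarm. Our main result is that combining hypotheses reduces the lag to $(\log^*n)^{O(1)}$, which grows more slowly than any fixed iterate of the logarithm. The resulting wrapper makes infinitely many false alarms, but arranges that they never raise its expected error. The answer to the third question is nevertheless no.

Sections II and III give related work and definitions. Section IV describes the wrappers, and Section V states and proves the theorems. Sections VI and VII discuss them and conclude. Three lemmas are proved in the appendices.

## II. Related Works

Devroye, Györfi and Lugosi [3] conjectured that no universally consistent rule is monotone. Pestov [4] refuted this, and Bousquet et al. [1] made every classification learner monotone. Both use validation blocks that grow at least geometrically. Kam [2] proved that choosing the empirically best of a fixed set of independently erring hypotheses is monotone, and showed that this fails when the set grows.

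Other wrappers give different guarantees. Those of Viering, Mey and Loog [5] and Mhammedi [6] are monotone with high probability. Patil et al. [7] use cross-validation to approach the running minimum of a risk curve asymptotically. None of these gives exact monotonicity in expectation at every sample size.

We borrow several ideas. Algorithm 1 is assembled from known parts: a replicator update, whose expected payoff is known to increase [8], its regret analysis [9], and the label shifts of [1]. Validating on examples before training on them is progressive validation [10]. Algorithm 2 improves probability estimates along residuals, as in multicalibration [11]. It randomises a threshold, as in the sparse vector technique [12]. Iterated logarithms also arise in private learning of thresholds [13], but we use no result from that work.

## III. Background

### A. Notation and Setting

Examples $(x,y)$ are drawn independently from a distribution $D$ on $X\times\{1,\dots,K\}$, and $S_n$ consists of the first $n$. A learner $A$, possibly randomised, produces classifiers $h_m=A(S_m)$ for $m\ge0$. All maps are assumed measurable.

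A *predictor* $f$ maps $X$ to the probability simplex in $\mathbb R^K$ and predicts a label drawn from $f(x)$. Classifiers are the predictors whose values are basis vectors $e_y$. The accuracy $V(f)=\mathbb E f_y(x)$ is linear in $f$, and $\operatorname{err}(f)=1-V(f)$. We write $R_A(n)$ and $R_M(n)$ for the expected errors of the learner and the wrapper.

The number of applications of $\log_2$ that bring $n$ down to at most 1 is $\log^*n$. In the theorems, $C$ and $c$ are positive absolute constants.

**Definition 1 (Wrapper).** A wrapper $M$ computes its prediction at $x$ from $x$, $S_n$, private randomness, and the values of $h_0,\dots,h_n$ at $x$ and at the sample points. It is *selecting* if it returns $\sigma\circ h_m$, where the index $m$ and the relabelling $\sigma$ are chosen without looking at $x$. It is *monotone* if $R_M(n+1)\le R_M(n)$ for all $A,D,n$.

**Definition 2 (Lag).** $M$ has lag $g$ at tolerance $\varepsilon$ up to $N$ if, for all $A$ and $D$,
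$$R_M(n)\le R_A(m)+\varepsilon\qquad\text{whenever }m+g\le n\le N.$$

### B. Two Baselines

The wrapper of [1] is guaranteed to match $A$ at some size $m\ge n/30-1$, up to $O(\sqrt{\log n/n})$. Its lag is linear in $n$.

Without monotonicity the lag can be constant. Fix an integer $Z$. The *leader* $\ell$ after $n$ examples is the $h_m$, among $m\le n-Z^4$, with the best empirical accuracy on examples $m+1,\dots,n$. By Hoeffding's inequality,
$$V(\ell)\ge\max_{m\le n-Z^4}V(h_m)-2/Z\tag{1}$$
except with probability $\sum_{k\ge Z^4}2e^{-2k/Z^2}$.

## IV. Algorithm

### A. A Selecting Wrapper

**Algorithm 1.** Put $\eta=\varepsilon/2$.

1. When $h_m$ appears, give each of its $K$ cyclic label shifts weight $1/(K(m+1)(m+2))$.
2. When an example arrives, let $a_i\in\{0,1\}$ record whether classifier $i$ is correct, and let $\bar a$ be the weighted average of the $a_i$. Multiply each existing weight by $1+\eta(a_i-\bar a)$. Then give the example to $A$.
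3. Return each classifier with probability equal to its weight. With the remaining probability, return a uniformly random shift of $h_0$.

Step 2 preserves the total weight, so the remaining probability after $n$ examples is $1/(n+2)$.

### B. A Combining Wrapper

The second wrapper adds candidate corrections to its predictor, with random weights that may be slightly negative. The mean of a weight is exactly zero when one of several auxiliary estimates of the label probabilities already accounts for the candidate. These estimates work on exponentially separated time scales, and together they leave few candidates unexplained. Old corrections are never removed. They are carried by weights of shrinking magnitude, which leaves room for new ones.

#### 1. Parameters

The wrapper runs in *epochs* $Z=Z_0,Z_0+1,\dots$. Here $Z_0$ is the maximum of $K$, $\lceil6/\varepsilon\rceil$ and a large absolute constant. In epoch $Z$, put
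$$J=Z-1,\quad\gamma=\frac1{16Z^3},\quad H=33Z^3,\quad L=2Z^2,$$
$$\delta=4^{-L},\quad\kappa=Z^{-7},\quad w=Z^{-12},\quad B=Z^{27}.$$
Let $N_{J+1}=1$ and $N_j=2^{N_{j+1}}$. The epoch consists of $N_1$ *rounds* of $Z^{59}$ examples each. The leader at the start of round $t$ is $\ell_t$.

The wrapper maintains a tree of depth at most $H$. Each depth has four disjoint streams of examples, called the *switch*, *reference*, *check* and *weight* streams. Per round they receive $B$, $B$, $ZB^2$ and $64LZB$ examples, which fits within a round. Every example is also given to $A$.

#### 2. Centred Tests

A *statistic* is a function of one example with values in $[-1,1]$. Let $r$ be its mean and let $\lambda\ge w$. Evaluate it on $B$ examples, and randomly round each value to $\pm1$ without changing its mean. Let $T$ indicate that the average exceeds $\lambda$. Then $G_\lambda(r)=\mathbb ET$ is a known nondecreasing function of $r$.

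The *centred test* is $T-G_\lambda(0)$, and its mean is denoted $\Theta_\lambda(r)$. The average differs from $r$ by less than $w$, except with probability $\delta$. Hence the centred test lies in $[-\delta,1]$, and
$$r\,\Theta_\lambda(r)\ge0,\qquad|\Theta_\lambda(r)|\le B|r|,\qquad\begin{cases}|\Theta_\lambda(r)|\le\delta&\text{if }r\le\lambda-w,\\ \Theta_\lambda(r)\ge1-2\delta&\text{if }r\ge\lambda+w.\end{cases}\tag{2}$$
The second bound follows by coupling the rounded values with fair signs.

#### 3. Gates

A *gate* joins a node to a child and uses the streams of the parent's depth. It is specified by a threshold $\lambda$ and at most $Z$ statistics, with means $r_i$. A *draw* is the product of one centred test for each statistic, on disjoint examples. Draws lie in $[-\delta,1]$ and have mean $\theta=\prod_i\Theta_\lambda(r_i)$.

A gate starts in *stage* 0 with a *live* child. Its life is divided into *phases* $l=0,1,\dots$ of $32^l$ rounds. Phase 0 is the round of its creation.

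At the end of each phase, the gate averages $B$ draws per round from that phase's check stream. In stage $i$, the check is *low* if the absolute value of the average is at most $\theta_i/2$, where $\theta_i=4^{-i-2}$. A low check has two effects.

- If the child is live, it is *frozen*. Its subtree stops after this round, and its output stays fixed.
- The stage increases by one, unless $l\ge1$ and the child was live.

After check $l$, the gate's *weight* is $W=\mu_lU$, where $\mu_l=\prod_{k=0}^l(1-\delta2^{-k})^{-1}$. In stage 0, $U$ is a product of $L$ independent draws, taken anew from each round's weight stream. On entering stage $i\ge1$, put $m_i=2^{i+2}$ and set $U$ to a product of $L$ independent copies of
$$\frac{2-2^{-i}}{m_i}\operatorname{Im}\prod_{k=1}^{m_i^2}\Bigl(1+\sqrt{-1}\,\frac{\hat\theta_k}{m_i}\Bigr).\tag{3}$$
The $\hat\theta_k$ are independent draws from the weight stream of the phase just ended. There are enough of them because $i\le l+1$. This $U$ is kept until the stage changes again.

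The *load* of a gate in stage $i$ is $2^{-iL}$. The load of a node is the total load of the gates to its children.

#### 4. Levels

For predictors $q,c$, put
$$Q(q)=\tfrac12\mathbb E\|e_y-q(x)\|^2,\qquad r(q,c)=\tfrac12\mathbb E\langle e_y-q(x),c(x)-q(x)\rangle.$$
Both $Q(q)-Q(c)$ and $r(q,c)$ are means of statistics, and $0\le Q\le1$. Let $\Pi$ be pointwise Euclidean projection onto the simplex. Expanding the square gives
$$r(q,c)\ge\tfrac12\bigl(Q(q)-Q(c)\bigr),\qquad Q(q)-Q\bigl(\Pi(q+a(c-q))\bigr)\ge2a\,r(q,c)-a^2.\tag{4}$$

Each node has a fixed predictor $p$, called its *estimate*, and runs $J$ *levels*. Level $j$ divides the epoch into consecutive *windows* of $N_j$ rounds. Windows of different levels are nested. The state of level $j$ is a predictor $q_j$ and a number $\Phi_j$. At the node's birth and at the start of each window, the state is reset to $(p,0)$ and all pending trials are erased.

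When told to *try* a predictor $c$, the level records its current state $(q,\Phi)$. It opens one *trial* $q'=\Pi(q+a(c-q))$ for each $a=\pm2^{-i}$ with $0\le i\le N_j$.

After each round, a trial that has been open for $k$ rounds estimates $Q(q)-Q(q')$ by its average $\hat G$ on the reference stream of those rounds. If $\hat G\ge\sqrt{N_{j+1}/k}$, it proposes the state $(q',\Phi+\hat G)$. The level adopts the proposal with the largest second component, provided this exceeds its current $\Phi_j$.

Once $\Phi_j\ge4j\gamma$, the level is *full*, and its state stays fixed until the window ends.

#### 5. Nodes

Let $p^\sharp$ be the classifier that picks the largest coordinate of $p$. Let $p^\flat=(1-KZ^{-2})p^\sharp+Z^{-2}\mathbf 1$.

**Algorithm 2.** A node is born with an estimate $p$ and an inherited predictor $b^{\rm in}$.

1. In its birth round, it runs a centred test on the switch stream, with threshold $w$ and statistic $(p^\flat-b^{\rm in})_y(x)$. If the result is $\hat\Theta$, it fixes its *base* as $b=b^{\rm in}+\hat\Theta\,(p^\flat-b^{\rm in})$.
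2. At the start of each later round, let $j$ be its least full level, or $J+1$ if no level is full. The node passes if its depth is $H$, if its load exceeds $\kappa$, or if $j\le J$ and it has already made an offer of order $j$ in the current level-$j$ window.
3. Otherwise it makes an *offer of order $j$*, as follows.
   - The candidate is $c=q_j$ if $j\le J$, and $c=\Pi\bigl(p+(\ell_t-p^\sharp)/(2Z)\bigr)$ if $j=J+1$.
   - A child is born with estimate $c$ and inherited predictor $b$.
   - Its gate uses the statistics with means $r_0=Q(p)-Q(c)$ and $r_i=r(q_i,c)$ for $1\le i<j$.
   - The threshold is $\lambda=\gamma/2+2\iota w$, where $\iota\in\{1,\dots,Z^8\}$ is drawn with probability proportional to $(1+Z^{-5})^\iota$.
   - Levels $1,\dots,j-1$ try $c$.
4. At the end of each round it updates its levels and gates. It then outputs
$$F=b+\sum_{\text{children }v}W_v\,(F_v-b).\tag{5}$$

The root is born in the first round of the epoch, with the uniform estimate. It inherits the last output of the previous epoch, or the uniform predictor in the first epoch. The wrapper predicts with the most recent root output, and uniformly before there is one.

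## V. Theoretical Results

Theorem 1 is a warm-up and a point of comparison. Theorems 2 and 3 are the main results. The upper bounds assume nothing about $A$ or $D$. The lower bounds take $K=2$ and $X=[0,1]$.

**Theorem 1 (Selecting).** *Let $0<\varepsilon\le1/8$. Algorithm 1 is monotone and, for every $N$, has lag $\lceil10\varepsilon^{-2}\ln(K(N+1))\rceil$ at tolerance $\varepsilon$ up to $N$. If $N\ge\varepsilon^{-C}$, every monotone selecting wrapper needs lag at least $c\,\varepsilon^{-2}\ln N$.*

**Theorem 2 (Iterated-logarithmic lag).** *Let $0<\varepsilon<1$ and $g(n)=C(K+1/\varepsilon+\log^*n)^{63}$. Algorithm 2 is monotone. There are numbers $\varepsilon_n\le\varepsilon$ with $\varepsilon_n\to0$ such that, for all $A$, $D$ and $n\ge g(n)$,*
$$R_M(n)\le\mathbb E\min_{m\le n-g(n)}\operatorname{err}(h_m)+\varepsilon_n.$$

**Theorem 3 (No bounded lag).** *If a monotone wrapper has lag $g$ at tolerance $1/8$ up to $N$, then $\log^*N\le2^{2^{C(g+1)}}$.*

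### A. Preliminaries

**Lemma 1 (Gates).** *Fix the threshold and statistics of a gate. Let $\psi_0=\theta$, and let $\psi_i$ be the mean of (3).*

*(a) The weight lies in $[-2\delta,1+3\delta]$ in stage 0. In stage $i\ge1$ it has absolute value at most $2^{-iL}$.*

*(b) If $i(l)$ is the stage after check $l$, then $\mu_l\psi_{i(l)}^L$ is a nonnegative submartingale.*

*(c) The expected load after check $l$ is at most $2^{(1-L)(l+1)}+(64|\theta|)^{L/2}$.*

*(d) If $\theta\ge1/2$, then with probability at least $1-2\delta$ no check is ever low.*

Call a gate *open* if $\min_ir_i\ge\lambda+w$, *closed* if $\min_ir_i\le\lambda-w$, and *intermediate* otherwise. By (2), open gates have $\theta\ge1/2$ and closed gates have $|\theta|\le\delta$. Every threshold satisfies $\gamma/2<\lambda-w$ and $\lambda+w\le\gamma$.

**Lemma 2 (Load).** *Run a node from its birth to the end of the epoch without freezing it. Conditionally on the history before its birth, the following hold.*

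*(a) At the end of any fixed round, the expected total load of its closed gates is at most $130(12J)^J2^{-L}$.*

*(b) The probability that it has a first non-closed gate, and that this gate is intermediate, is at most $4Z^{-5}$.*

Call a trial estimate *accurate* if it is within $\gamma\sqrt{N_{j+1}/k}$ of its mean. By Hoeffding's inequality this fails with probability at most $\delta^{N_{j+1}}$. A window contains at most $4N_j^3$ estimates. So, given the history at the start of any round, the probability that a level-$j$ trial opened in the rest of the window ever has an inaccurate estimate is at most
$$4(8\delta)^{N_{j+1}}\le\min(32\delta,\,1/N_j).\tag{6}$$

For the lower bounds we write the labels as $\pm1$ and use the *score* $C_n=1-2R_M(n)$. An *experiment* consists of independent, identically distributed pairs $(y,\omega)$ and hypotheses $h_m(y,\omega)\in\{\pm1\}$, where $h_m$ is chosen from the first $m$ pairs. The wrapper receives the training labels and independent uniform inputs $x$. It sees the value of $h_m$ on the test pair and on pairs $s>m$. On pairs $s\le m$ it sees $+1$.

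**Lemma 3 (Experiments).** *A wrapper's monotonicity and lag guarantees hold in every experiment.*

*Proof.* Draw a table of $T$ independent triples $(x,y,\omega)$ with $x$ uniform on $[0,1]$. Let $D$ be uniform on its pairs $(x,y)$. Let $A$ evaluate the experiment's hypotheses by looking up the table, except that it predicts $+1$ on its own training points. The guarantees hold for every table, and hence on average over tables. Unless two of the $n+1$ sampled rows coincide, the averaged process is the experiment. Let $T\to\infty$. ∎

**Lemma 4 (Insensitivity).** *For every $k\ge1$ there are $J\le2^{2^{Ck}}$, $\zeta\in(0,1)$ with $\ln(1/\zeta)\le2^{2^{Ck}}$, and $\alpha_j,\pi_j\in(0,1)$ with $\sum_{j\le J}\alpha_j\le1/4$, with the following property.*

*Let $u\in\{0,1\}^J$ have independent bits with means $\pi_j$. Under $P_j$, let $y\in\{\pm1\}$ have conditional mean*
$$\eta_j(u)=\tfrac12+\sum_{i\le j}\alpha_i(u_i-\pi_i).$$
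*For $\varphi:\{0,1\}^J\to[-1,1]$, let $h\in\{\pm1\}$ have mean $\varphi(u)$ given $(y,u)$. Let $\Psi$ be a function of $k$ triples $(y,u,h)$ with $|\Psi|\le1$. Write $\Lambda_j(\varphi)$ for its mean on independent triples, and $\Lambda^*$ for its mean under $P_J$ with $h=y$.*

*If $\max\Lambda_j-\min\Lambda_j\le\zeta$ for all $0\le j\le J$, then $|\Lambda^*-\Lambda_J(0)|\le1/10$.*

Lemmas 1, 2 and 4 are proved in Appendices A, B and C.

### B. Theorem 1

#### 1. To Prove

Algorithm 1 is monotone and has the stated lag, and selecting wrappers cannot do better.

#### 2. Proof

*Upper bound.* Let $v_i$ be the weights, $V_i$ the corresponding accuracies, and $\bar V_t$ their weighted average after $t$ examples. An update changes the accuracy, in conditional expectation, by $\eta\sum_iv_i(V_i-\bar V_t)^2\ge0$. Admitting a hypothesis changes nothing, because its shifts have average accuracy $1/K$. So the wrapper is monotone, and $\mathbb E\bar V_t\le1-R_M(n)+1/(t+2)$ for $t\le n$.

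The weight of $h_m$ never exceeds 1. Take logarithms, use $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and take expectations. This gives
$$R_M(n)-R_A(m)\le\eta+\frac{\eta^{-1}\ln(K(n+1)^2)+\ln(n+1)}{n-m}.$$
The right side is at most $\varepsilon$ once $n-m$ reaches the stated lag.

*Lower bound.* Let $y$ be a fair sign and $h_m=y\xi_m$, where the $\xi_m$ are independent signs with means $\theta_m$. The score of a selecting wrapper is at most $\max_m|\theta_m|$ in absolute value. Set $\theta_m=0$ except at positive multiples of $g+1$, where we choose $\theta_m\in[0,\varepsilon]$ successively.

At such an $m$, regard $P(\theta)=C_{m+g}-C_{m-1}$ as a function of $\theta_m=\theta$. Monotonicity gives $P\ge0$ on $[0,\varepsilon]$, and the lag guarantee gives $P(4\varepsilon)\ge\varepsilon$.

Only $g+1$ copies of $\xi_m$ affect $C_{m+g}$. So $P$ is a polynomial, and for complex $|\theta|\le5\varepsilon$,
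$$|P(\theta)|\le1+\Bigl(\frac{|1+\theta|+|1-\theta|}2\Bigr)^{g+1}\le Y:=2e^{13(g+1)\varepsilon^2}.$$
The two-constants theorem [14] gives $|P(4\varepsilon)|\le(\max_{[0,\varepsilon]}P)^\alpha Y^{1-\alpha}$. Here $\alpha\in(0,1)$ is the harmonic measure at 4 of the slit $[0,1]$ in the disc of radius 5.

We can therefore choose $\theta_m$ so that the score rises by at least $(\varepsilon/Y)^{1/\alpha}$. This can be done at least $N/(g+1)-2$ times, while the score stays in $[-\varepsilon,\varepsilon]$. Hence $\ln N=O(g\varepsilon^2+\ln(1/\varepsilon))$. ∎

### C. Theorem 2

#### 1. To Prove

The outputs (5) are predictors, their expected accuracy never decreases, and they follow the leader.

#### 2. Proof

*The outputs are predictors.* Their coordinates sum to one, so it suffices to bound the coordinates from below. Suppose the root inherits a predictor with all coordinates at least $Z^{-2}$. A base at depth $d$ then has coordinates at least $Z^{-2}-(d+1)\delta$.

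Offers require load at most $\kappa$. So a node has at most one gate in stage 0, and its other gates have total load at most $\kappa+2^{-L}\le2\kappa$. By Lemma 1(a) and induction from the leaves, each application of (5) lowers the bound on the coordinates by at most $3\delta+2\kappa$. All coordinates are therefore at least $Z^{-2}-3(H+1)\kappa\ge(Z+1)^{-2}$, which is what the next epoch requires.

*Monotonicity.* We prove the following by downward induction on $d$. Take a node of depth $d$, born in round $t_0$ with given $p$ and $b^{\rm in}$, and never frozen. Let each $\ell_t$ be any function of the randomness of depths at least $d$ in rounds before $t$. Then its outputs satisfy
$$V(b^{\rm in})\le\mathbb EV(F_{t_0})\le\mathbb EV(F_{t_0+1})\le\cdots.\tag{7}$$

The first inequality is $r\Theta_w(r)\ge0$, from (2). For the others, it suffices to show that each child's term in (5) has nonnegative, nondecreasing expected value under $V$.

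Consider a child $v$ born in round $s$. Condition throughout on the earlier rounds and on the threshold. Let $\mathcal C$ be the entire check stream of depth $d$. It determines the gate's stages and the round $T\le\infty$ in which $v$ is frozen. For $t\ge s$, put
$$\Delta_t=\mathbb E\bigl[V(F_{v,\min(t,T)})\mid\mathcal C\bigr]-V(b).$$
Condition further on all randomness of depth $d$, and apply (7) to $v$. This shows that $\Delta_t$ is nonnegative and nondecreasing in $t$.

The weight in force at time $t$ uses the weight stream only in rounds from $\min(t,T)$ onwards. The child's output depends on that stream only through the leaders, and hence only through earlier rounds. So the weight and the child's output are independent given $\mathcal C$. The term thus has conditional mean $\bar W_t\Delta_t$, where $\bar W_t=\mu_l\psi_{i(l)}^L\ge0$ and $l$ is the latest check.

The factor $\bar W_t$ changes only at a check. If the child was live during that phase, the stage remains 0 and $\bar W_t$ cannot decrease. If the child was already frozen, then $\Delta_t$ is determined by the check examples of earlier phases, and Lemma 1(b) applies. In both cases $\mathbb E\bar W_t\Delta_t$ does not decrease. This proves (7).

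Apply (7) to each root, after conditioning on earlier epochs, unused examples and the randomness of $A$. It follows that the wrapper is monotone.

*A good event.* Fix a round $n_0\ge H+1$ of epoch $Z$. The *spine* starts at the root and repeatedly follows the current node's first non-closed gate. Whether a newborn node lies on the spine is determined before its examples are read, so we may apply the lemmas conditionally at each depth. With probability $1-O(Z^{-2})$, all of the following hold.

1. Every spine gate is open and never has a low check. This uses Lemmas 2(b) and 1(d).
2. At the ends of rounds $n_0-H,\dots,n_0$, the closed gates of each spine node have total load at most $\kappa$. This uses Lemma 2(a) and Markov's inequality.
3. All trial estimates of spine nodes are accurate in the windows that meet those rounds. This uses (6).
4. Each spine base satisfies $V(b)\ge\max(V(b^{\rm in}),V(p^\flat))-3w$. This holds when the average in its switch test is within $w$ of its mean.
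5. In round $n_0$, each spine weight is within $Z^4\delta$ of 1. This holds when all the indicators in its centred tests equal 1.
6. The leaders of the last $H$ rounds up to $n_0$ satisfy (1).

Lemma 2(b) contributes $O(HZ^{-5})=O(Z^{-2})$ to the failure probability. All other contributions decay faster than any power of $Z$.

*Following the leader.* Work on this event. Spine nodes are never frozen. Each spine gate lowers $Q(p)$ by more than $\gamma/2$, so the spine has depth at most $32Z^3<H$. Hence there is a round $t\in(n_0-H,n_0]$ in which no spine node is born. Consider the deepest spine node in that round. All its gates up to and including round $t$ are closed, and neither its depth nor its load prevents an offer.

An accurate estimate $\hat G$ that leads to a proposal has error at most $\gamma\hat G$. By induction over proposals, each level satisfies
$$|Q(p)-Q(q_j)-\Phi_j|\le\gamma\Phi_j$$
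throughout its current window. So a level $i$ that is not full has $Q(p)-Q(q_i)\le(4i+1)\gamma$, and a full level $j$ has $Q(p)-Q(q_j)\ge(4j-1)\gamma$.

Now take an offer of order $j$ made in the current level-$j$ window, which for $j=J+1$ means in round $t$. If $Q(p)-Q(c)\ge(4j-1)\gamma$, then (4) gives $r_i\ge\gamma$ for all $i<j$, and the gate is open.

Suppose some level were full at the start of round $t$. The least full level would be offered in round $t$, or would have been offered earlier in its window. Either offer would have an open gate, a contradiction. So the node makes an offer of order $J+1$ in round $t$.

Suppose that $V(\ell_t)-V(p^\sharp)\ge1/Z$. Since $\langle p,\ell_t-p^\sharp\rangle\le0$ pointwise, the candidate satisfies
$$Q(p)-Q(c)\ge\frac{V(\ell_t)-V(p^\sharp)}{2Z}-\frac1{4Z^2}\ge\frac1{4Z^2}=4(J+1)\gamma.$$
Again the gate would be open. Therefore $V(p^\sharp)>V(\ell_t)-1/Z$, and so $V(p^\flat)\ge V(\ell_t)-2/Z$.

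By item 4, the deepest spine base at the end of round $n_0$ has accuracy at least $V(\ell_t)-2/Z-3(H+1)w$. By items 2 and 5, the accuracy of the root's output differs from that of this base by $O(H\kappa)$.

Let $n'$ be the total number of examples seen at the end of round $n_0$. Using item 6 and adding the failure probability,
$$R_M(n')\le\mathbb E\min_{m\le n'-HZ^{59}-Z^4}\operatorname{err}(h_m)+6/Z.\tag{8}$$

*All sample sizes.* Let $n\ge g(n)$ lie in epoch $Z$. Then $Z\le\max(Z_0,\log^*n+2)$. Some round to which (8) applies, in this epoch or the previous one, ended at most $(H+1)Z^{59}$ examples earlier. Monotonicity carries (8) forward to $n$. The total lag is at most $(2H+1)Z^{59}+Z^4\le Z^{63}\le g(n)$. Take $\varepsilon_n=6/\max(Z_0,Z-1)$. ∎

### D. Theorem 3

#### 1. To Prove

A lag of $g$ is contradictory once $N$ exceeds a tower of height $2^{2^{O(g+1)}}$. We first use up the wrapper's capacity to improve under each of the laws $P_0,\dots,P_J$. Lemma 4 then shows that it cannot react in time even to a perfect hypothesis.

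#### 2. Proof

Take the parameters of Lemma 4 with $k=g+1$, and put $\zeta'=\zeta/(20(J+1))$. Define
$$T_J=k,\qquad\delta_j=\zeta'8^{-T_j},\qquad T_{j-1}=T_j+1+\lceil2T_j/\delta_j\rceil\quad(0\le j\le J).$$
Then $\log^*T_{-1}=O(J+\log^*(1/\zeta'))\le2^{2^{O(k)}}$. Suppose that $N\ge T_{-1}$.

Let $\omega=(\omega_0,\omega_1,\dots)$ have independent uniform coordinates in $[0,1]$. The *history* at time $t$ contains, for each example $s\le t$, its label and its coordinates $\omega_0,\dots,\omega_{s-1}$. A *script* of length $m$ is a rule for choosing $h_0,\dots,h_{m-1}$, where $h_t$ is a function of $\omega_0,\dots,\omega_t$ chosen from the history at time $t$. Its score is $C_{m-1}$.

Given times $t_1<t_2<\cdots$, put $u_i=\mathbf 1[\omega_{t_i}\le\pi_i]$. Under $P_j$, let $\mathbb E[y\mid\omega]=\eta_j(u)$. This law depends only on $t_1,\dots,t_j$.

*Saturation.* Call a script *$j$-saturated* if no extension by at most $T_j$ hypotheses raises its score under $P_j$ by more than $\delta_j$. Scores lie in $[-1,1]$. So repeatedly taking an improving extension yields a $j$-saturated script after at most $2T_j/\delta_j$ added hypotheses.

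Start with the empty script $\sigma_{-1}$. For $j=0,\dots,J$, put $t_j=|\sigma_{j-1}|$, append one constant hypothesis, and extend the result to a $j$-saturated script $\sigma_j$. Let $m=|\sigma_J|$. The recursion gives
$$m+k-|\sigma_j|\le T_j\qquad(-1\le j\le J).$$

Extend $\sigma_J$ by a hypothesis $h_m$ with conditional mean $\varphi(u)$, using $\omega_m$ as its coin, and then by $g$ constant hypotheses. Condition on the history at time $m$. The score $C_{m+g}$ then involves $k$ new points, namely $g$ examples and the test point.

Average over the wrapper's randomness, the inputs $x$, and the coordinates $\omega_0,\dots,\omega_{m-1}$ of these points given $u$. The conditional score takes the form $\Lambda_j(\varphi)$ of Lemma 4. The function $\Psi$ depends on the history, but not on $j$ or $\varphi$. The same $\Psi$ gives the conditional score $\Lambda^*$ when $h_m=y$.

*Small oscillation.* Let $O_j=\max\Lambda_j-\min\Lambda_j$. Choose $\varphi$ as a function of the history, either maximising or minimising $\Lambda_j$. Both choices extend $\sigma_j$ by at most $T_j$ hypotheses. Under $P_j$, the minimising extension scores at least as much as $\sigma_j$, by monotonicity. The maximising one scores at most $\delta_j$ more than $\sigma_j$, by saturation. Hence $\mathbb E_{P_j}O_j\le\delta_j$.

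For $j<J$, the history of the first $t_{j+1}=|\sigma_j|$ examples has the same law under $P_j$ and $P_J$. This is because it does not contain $u_{j+1},\dots,u_J$, whose contributions to $\eta_J$ have mean zero. At most $T_j$ examples remain. Each has likelihood ratio at most 8, since all label probabilities are at least $1/8$. Therefore
$$\mathbb E_{P_J}O_j\le8^{T_j}\delta_j=\zeta'\qquad(0\le j\le J).$$

*Contradiction.* By Markov's inequality, all $O_j$ are at most $\zeta$ with $P_J$-probability at least $19/20$. By Lemma 4, the scores under $P_J$ for $h_m=y$ and for $\varphi=0$ differ by at most $1/10+2/20=1/5$.

When $\varphi=0$, the score is at most $\mathbb E|\eta_J|=1/2$. When $h_m=y$, the lag guarantee and Lemma 3 make it at least $3/4$. These differ by at least $1/4$, a contradiction. ∎

## VI. Discussion

For two labels and tolerance $1/8$, the results compare as follows.

| Wrapper | Lag up to sample size $n$ |
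|---|---|
| Bousquet et al. [1] | linear in $n$ |
| Best monotone selecting wrapper | $\Theta(\log n)$ |
| Best monotone wrapper | between $\Omega(\log\log\log^*n)$ and $(\log^*n)^{O(1)}$ |
| Best wrapper without monotonicity | $O(1)$ |

Since $\varepsilon_n\to0$, the limiting error of Algorithm 2 is at most $\inf_mR_A(m)$. It therefore preserves universal consistency, and it recovers the bottom of a dipping curve.

The results have three limits. First, the two bounds in the third row do not match. They show that the sample size up to which a lag of $g$ can be sustained is a tower, but they do not determine its height.

Second, Algorithm 2 is an existence result. Its constants are enormous, and its dependence on $\varepsilon$ is much worse than that of Algorithm 1, which is the one to use in practice.

Third, the lower bounds concern wrappers that see the hypotheses trained on successive prefixes of the sample, as in [1]. We do not know whether retraining on arbitrary subsamples allows a bounded lag.

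## VII. Conclusion

At any fixed tolerance, every classification learner can be made exactly monotone at a cost of $(\log^*n)^{O(1)}$ extra examples. Achieving this requires combining the learner's hypotheses, and no wrapper that works from its successive hypotheses can reduce the cost to a constant.

## Appendix A. Proof of Lemma 1

(a) We have $1\le\mu_l\le1+3\delta$, and a product of numbers in $[-\delta,1]$ lies in $[-\delta,1]$. This settles stage 0. The product in (3) has modulus at most $(1+m_i^{-2})^{m_i^2/2}\le\sqrt e$. So in stage $i\ge1$,
$$|W|\le(1+3\delta)(\sqrt e/2)^L2^{-iL}\le2^{-iL}.$$

For the other parts, call check $l$ *accurate* if its average is within $\theta_l/4$ of $\theta$. The checks use disjoint examples, and check $l$ is inaccurate with probability at most $2\exp(-2^{l-13}B)\le\delta2^{-l}$. The stage $i$ before check $l$ is at most $l$. So an accurate check is low if $|\theta|\le\theta_i/4$, and is not low if $|\theta|>\theta_i$. Part (d) follows.

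(b) Nonnegativity holds because $L$ is even. Put $s_m=m^{-1}\operatorname{Im}(1+\sqrt{-1}\,\theta/m)^{m^2}$, so that $\psi_i=(2-2^{-i})s_{m_i}$ for $i\ge1$. For $m|\theta|\le1$, the binomial expansion gives
$$|s_m-\theta|\le\frac{\sinh(m|\theta|)-m|\theta|}m\le\frac{(m\theta)^2}5|\theta|.$$

Suppose $|\theta|\le\theta_i$. The relative errors of $s_{m_i}$ and $s_{m_{i+1}}$ are then at most $\rho=4^{-i-1}/5$. Since $4\rho\le2^{-i-1}$, we get $|\psi_{i+1}|\ge|\psi_i|$, including when $i=0$. So neither outcome of the check lowers $\mu\psi^L$.

Suppose $|\theta|>\theta_i$. The stage is then unchanged with probability at least $1-\delta2^{-l}$, while the multiplier grows by the reciprocal of this number. So the conditional expectation does not decrease.

(c) Let $i^*\le\infty$ be the first $i$ with $|\theta|>\theta_i/4$. Then $2^{-i^*L}\le(64|\theta|)^{L/2}$.

Below stage $i^*$, every accurate check raises the stage, with at most one exception. That exception can occur only if check 0 was inaccurate. Let $Y$ be the number of accurate checks among $0,\dots,l$, minus one if check 0 was inaccurate. The stage is at least $\min(i^*,Y)$, and
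$$\mathbb E2^{-LY}\le(2^{-L}+\delta2^L)(2^{-L}+\delta)^l\le2^{(1-L)(l+1)}.\qquad∎$$

## Appendix B. Proof of Lemma 2

For $a\in\{1,\frac12,\frac14,\dots\}$, call an offer *$a$-large* if all its means satisfy $|r_i|\ge a$. Whether this holds is determined at the start of the round. We first show that
$$\mathbb E\,\#\{a\text{-large offers}\}\le(12Ja^{-6})^J.\tag{9}$$

Let $X_j$ count the level-$j$ windows that contain an $a$-large offer, and let $X_{J+1}$ count the offers themselves. Since $X_1\le1$, it suffices to prove $\mathbb EX_{j+1}\le12Ja^{-6}\,\mathbb EX_j$.

Fix a level-$j$ window, and condition on the history at its first $a$-large offer. We bound the expected number of its level-$(j+1)$ subwindows that contain such an offer.

The window contains at most $j$ offers of order at most $j$, by step 2 of Algorithm 2. By (6), the event that a trial opened from now on has an inaccurate estimate contributes at most $N_j\cdot N_j^{-1}=1$ to the expectation.

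Assume this event does not occur, and consider an $a$-large offer of order greater than $j$. Level $j$ is not full, and it tries a candidate with $|r(q_j,c)|\ge a$. Put $k=4N_{j+1}a^{-4}$.

If $a<2^{-N_j}$, then $k$ exceeds the length of the window. Otherwise, (4) shows that one of the trials with step $\pm a$ has true gain at least $a^2$. After $k$ rounds its estimate is at least $a^2/2=\sqrt{N_{j+1}/k}$, so it makes a proposal.

Thus within $k$ rounds the window ends, or the level becomes full, or $\Phi_j$ grows by at least $a^2/2$. A level that is not full has $\Phi_j<1/4$. These offers are therefore covered by at most $2a^{-2}$ intervals of $k$ rounds. Each interval meets at most $5a^{-4}$ subwindows. The total is at most $J+1+10a^{-6}\le12Ja^{-6}$, which proves (9).

(a) At the end of a fixed round, there are at most $32^{l+1}$ creation rounds for which a gate's latest check is check $l$. So the first term of Lemma 1(c) contributes at most $\sum_{l\ge0}(64\cdot2^{-L})^{l+1}\le128\cdot2^{-L}$.

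For the second term, a gate with $\min_i|r_i|=0$ has $\theta=0$ and contributes nothing. Take a closed gate with $a\le\min_i|r_i|<2a$. By (2), $|\theta|\le\min(\delta,2Ba)\le\sqrt{2\delta Ba}$. Hence $(64|\theta|)^{L/2}\le(a/16)^{L/4}$. By (9), these terms have expected sum at most
$$2^{-L}(12J)^J\sum_aa^{L/4-6J}\le2^{1-L}(12J)^J.$$

(b) Condition on an offer before its threshold is drawn. At most one value of $\iota$ makes the gate intermediate, and every smaller value makes it open.

If that value exceeds $Z^5$, each of the preceding $Z^5$ values is at least $1/e$ times as likely. The probability of an intermediate gate is then at most $3Z^{-5}$ times that of an open gate.

Otherwise, its probability is at most $(1+Z^{-5})^{Z^5-Z^8}\le\delta$. Moreover $\min_ir_i>\gamma/2$, so the offer is $a$-large for the power of two $a\in(\gamma/4,\gamma/2]$.

Sum over the offers made while all earlier gates are closed. At most one of these is open. By (9), the required probability is at most
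$$3Z^{-5}+\delta\bigl(12J(4/\gamma)^6\bigr)^J\le4Z^{-5}.\qquad∎$$

## Appendix C. Proof of Lemma 4

*Construction.* Put $e_k=6^{-k}/20$. For $l=k,\dots,1$, define
$$\pi^{(l)}=\frac{e_l}{12k},\qquad M_l=\lceil(\pi^{(l)})^{-2}\rceil,\qquad\alpha^{(l)}=\frac{e_l}{16kM_l},\qquad e_{l-1}=\frac{\alpha^{(l)}e_l}8.$$
A *block* of order 0 is empty. A block of order $l$ consists of $M_l+1$ blocks of order $l-1$, separated by $M_l$ *steps* with parameters $(\alpha^{(l)},\pi^{(l)})$. The sequence $(\alpha_j,\pi_j)_{j\le J}$ is one block of order $k$. The *range* of a block consists of the indices of its steps, including those of its sub-blocks, and the index immediately before it.

By induction, the $\alpha_j$ in a block of order $l$ sum to at most $e_l/(8k)$. Also $1/e_{l-1}\le(k/e_l)^{O(1)}$, so $J$ and $1/e_0$ are at most $2^{2^{O(k)}}$. Let $\mu$ be the smallest probability of a value of $u$, and put $\zeta=e_0(\mu/k)^k$. These parameters have the stated sizes.

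*Coefficients.* We may assume that $\Psi$ is symmetric in its $k$ triples. Expand it as $\Psi=\sum_S\Psi_S\prod_{i\in S}h^i$, where $|\Psi_S|\le1$ and $\Psi_S$ depends only on the labels and bits.

Fix $1\le s\le k$ and bit vectors $u^1,\dots,u^s$. For $q\in[-1,1]^s$, let $F_j(q)$ be the mean of $\Psi_{\{1,\dots,s\}}$ when the first $s$ points have these bits and independent labels with means $q_i$, and the other points follow $P_j$. Put $q^j=(\eta_j(u^i))_{i\le s}$.

The function $F_j$ is multilinear. For $I\subseteq\{1,\dots,s\}$, its mixed derivatives satisfy, on the cube,
$$|\partial_IF_j|\le1,\qquad|\partial_IF_j-\partial_IF_{j'}|\le(k-s)\,\mathbb E|\eta_j-\eta_{j'}|.\tag{10}$$

If the $u^i$ are distinct, the coefficient of $\prod_{i\le s}\varphi(u^i)$ in the polynomial $\Lambda_j$ is
$$\frac{k!}{(k-s)!}\,F_j(q^j)\prod_{i\le s}\Pr(u=u^i).$$
Bernstein's inequality says that $|P'(0)|\le k\max_{[-1,1]}|P|$ for a polynomial $P$ of degree at most $k$. Applying it to $\Lambda_j-\Lambda_j(0)$ in each of the $s$ variables bounds this coefficient by $k^k\zeta$. Hence $|F_j(q^j)|\le e_0$ for every $j$.

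*Isolating steps.* A step *isolates* $i$ if its bit is 1 in $u^i$ and 0 in the other $s-1$ vectors. Empty blocks are *good*. A block of positive order is good if its sub-blocks are good and each $i\le s$ is isolated by one of its own $M_l$ steps.

For independent random $u^i$, a block of order $l$ fails to be good with probability at most
$$k\exp(-M_l\pi^{(l)}/2)+(M_l+1)e_{l-1}\le e_l,$$
by induction. Assume that the whole block is good. The $u^i$ are then distinct.

*Derivatives.* We claim that on the range of every block of order $l$,
$$|\partial_IF_j(q^j)|\le e_l\qquad\text{for all }|I|\le l.\tag{11}$$
The case $l=0$ was shown above, and the case $|I|<l$ follows from the sub-blocks.

Let $|I|=l$ and choose $i\in I$. Let $j$ be one of the block's own steps that isolates $i$, and write $(\alpha,\pi)$ for its parameters. Then $q^j$ is obtained from $q^{j-1}$ by adding $\alpha$ to coordinate $i$ and subtracting $\alpha\pi$ from every coordinate. Also $\mathbb E|\eta_j-\eta_{j-1}|\le2\alpha\pi$. By multilinearity and (10),
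$$\bigl|\partial_{I\setminus i}F_j(q^j)-\partial_{I\setminus i}F_{j-1}(q^{j-1})-\alpha\,\partial_IF_{j-1}(q^{j-1})\bigr|\le2k\alpha\pi.$$
The first two terms have absolute value at most $e_{l-1}$. Therefore
$$|\partial_IF_{j-1}(q^{j-1})|\le2e_{l-1}/\alpha+2k\pi\le e_l/2.$$
By (10), moving to another index in the block's range changes this derivative by at most $k\cdot e_l/(8k)$. This proves (11).

*Conclusion.* Expand $F_J$ around $q^J$ and use (11) with $l=k$. This gives $|F_J|\le3^ke_k$ on the whole cube, except for a set of $(u^1,\dots,u^s)$ of probability at most $e_k$. Finally,
$$\Lambda^*-\Lambda_J(0)=\sum_{s=1}^k\binom ks\,\mathbb E\Bigl[F_J(y^1,\dots,y^s)\prod_{i\le s}y^i\Bigr],$$
where $F_J$ depends on $s$ and on the bits of the first $s$ points. The absolute value of this sum is at most $2^k(3^k+1)e_k\le1/10$. ∎
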